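# A Short Proof of Haussler's Uniform Convergence Theorem by Paired Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an i.i.d. sample and a permissible class of functions with values in $[0,M]$. Haussler (1992), following Pollard, bounded the probability that some empirical mean is far from its true mean in the relative distance $|r-s|/(\nu+r+s)$. The bound is a truncated expectation of random $L^1$ covering numbers. We give a short proof of this theorem, including the truncation. The proof compares the sample with a second sample through one product. This product averages to exactly one under swaps between the samples, and its reciprocal can be integrated one factor at a time. These two facts replace Chebyshev's inequality, Hoeffding's inequality, and the metric arguments of the original proof. The exponent improves by a factor of at least four, and by a factor of at least two in the companion bound for classes with finite restrictions.

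## 1. INTRODUCTION

The decision theoretic version of the PAC model (Haussler, 1992) reduces learning with a bounded loss to the problem of estimating many means from one sample. Its sample size bounds, for classes of finite pseudo dimension and for neural networks, come from one uniform convergence theorem. The proof of that theorem follows Vapnik and Chervonenkis (1971) in comparing the empirical means of two samples. Comparing means leads to three separate tasks:

1. The second empirical mean must be shown to be a good substitute for the true mean. This takes Chebyshev's inequality, an optimization over the unknown mean, a triangle inequality for the relative distance, and a separate case for small samples.

2. The two empirical means must be shown to be close after random swaps. This takes Hoeffding's inequality and a second optimization.

3. The ratio that defines the relative distance must be controlled when a function is replaced by an element of a cover. This takes an auxiliary pseudo metric, which is then compared with the $L^1$ metric.

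Here we compare the two samples pair by pair instead. The first task becomes one integration, the second becomes an identity, and the third becomes a one-line estimate.

### 1.1. Overview of the Problem

Let $\mathbf F$ be a nonempty class of functions from a set $Z$ into $[0,M]$, where $M>0$. We assume, as Haussler does, that $\mathbf F$ is *permissible*, a measurability condition recalled in the Appendix. Let $z_1,z_2,\dots$ be drawn independently from a distribution $P$ on $Z$. For $\nu>0$ and $r,s\ge0$, put
$$d_\nu(r,s)=\frac{|r-s|}{\nu+r+s}.$$
Given $0<\alpha<1$ and $m\geq 1$, call the sample $(z_1,\dots,z_m)$ *bad* if
$$d_\nu\Big(\frac1m\sum_{i=1}^m f(z_i),\ \mathbf E(f)\Big)>\alpha\qquad\text{for some } f\in\mathbf F.$$
Let $p(\alpha,\nu,m)$ be the probability that the sample is bad.

Write $\mathbf F_{|\vec z}$ for the restriction of $\mathbf F$ to a sample $\vec z$, and $\mathcal N$ for the $L^1$ covering number (see Section 1.5). The main theorem of Haussler (1992, Theorem 3) states that
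$$p(\alpha,\nu,m)\le 2\,\mathbf E\min\big(2\,\mathcal N(\alpha\nu/8,\mathbf F_{|\vec z})\,e^{-\alpha^2\nu m/8M},\,1\big),\tag{1}$$
and that, when $\mathbf F_{|\vec z}$ is always finite,
$$p(\alpha,\nu,m)\le 2\,\mathbf E\min\big(2\,|\mathbf F_{|\vec z}|\,e^{-\alpha^2\nu m/2M},\,1\big).\tag{2}$$
In both bounds $\vec z$ has length $2m$. His Theorem 2, which he credits to Pollard (1986), uses a sample $\vec z$ of length $m$:
$$p(\alpha,\nu,m)\le 4\,\mathbf E\big(\mathcal N(\alpha\nu/8,\mathbf F_{|\vec z})\big)\,e^{-\alpha^2\nu m/16M}.\tag{3}$$

### 1.2. Summary and Discussion of Results

We prove a single inequality, Theorem 1, under the same assumptions. It gives (1), (2), and (3) with the denominators $8M$, $2M$, and $16M$ replaced by $2M$, $M$, and $4M$, respectively. It also removes a factor of 2 from each bound.

The truncation at 1 is a substantive part of (1) and (2). It ensures that a rare sample with a very large cover costs only a constant times its probability. We also use it to pass from samples of length $2m$ to samples of length $m$.

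### 1.3. Overview of Methods and Earlier Work

The second sample and the use of permutations are due to Vapnik and Chervonenkis (1971). We use random covers as in Pollard (1984), and the same group of swaps as Haussler (1992). We retain these three ingredients.

The textbook treatment of bounds like (3) in Györfi *et al.* (2002, Chap. 11) uses both Chebyshev's and Hoeffding's inequalities. Related relative deviation bounds appear in Bartlett and Lugosi (1999) and Cortes *et al.* (2019). Ratios can be avoided by working with shifted or offset processes (Liang *et al.*, 2015; Zhivotovskiy and Hanneke, 2016), and we clear the denominator of $d_\nu$ in the same spirit. The symmetrization in probability of Zhivotovskiy and Hanneke still uses Chebyshev's inequality, and it leaves a sum with random signs to be estimated. Csikós and Mustafa (2020) avoid symmetrization, but they treat finite set systems with a worst case bound on the number of traces.

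The closest recent proof we know is that of Portier (2026). He introduces the second sample by Jensen's inequality and then applies a sub-Gaussian estimate, obtaining relative deviation bounds in terms of shatter coefficients. For sets that the first sample misses entirely, he uses a weight whose average over swaps can be computed exactly. On such sets it is a limiting case of our product. Exponential moments on a double sample also appear in Catoni (2007). A Jensen argument does not directly give the truncation in (1) and (2), since it requires a convex function and $\min(\cdot,1)$ is concave.

The product we use is not new in statistics. It is the likelihood ratio of the paired comparison model of Bradley and Terry (1952) against fair coin tosses. Ratios of this kind are used to test exchangeability by Saha and Ramdas (2023) and Koning (2023). Bounding an exponential by its chord is also standard (Hoeffding, 1963). Our contribution is to use this product for both halves of the symmetrization argument: we average the product over swaps, and we integrate its *reciprocal* over the second sample. No variance bound or sub-Gaussian estimate is then needed, and the truncation comes at no extra cost.

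### 1.4. Organization of the Paper

Section 2 states the theorem and derives (1)–(3) from it. Section 3 contains the whole proof, and Section 4 concludes. Measurability is dealt with in the Appendix.

### 1.5. Notational Conventions

For $\vec z\in Z^n$, let $f_{|\vec z}=(f(z_1),\dots,f(z_n))$ and $\mathbf F_{|\vec z}=\{f_{|\vec z}:f\in\mathbf F\}$. For $\varepsilon\ge0$, an *$\varepsilon$-cover* of $T\subseteq\mathbb R^n$ is a finite set $C\subseteq\mathbb R^n$ such that every $\vec x\in T$ has some $\vec y\in C$ with $\frac1n\sum_j|x_j-y_j|\le\varepsilon$. The least size of such a cover is $\mathcal N(\varepsilon,T)$, taken to be $\infty$ if there is none. In particular, $\mathcal N(0,T)=|T|$ for finite $T$.

The group $\Gamma$ consists of the $2^m$ permutations of $\{1,\dots,2m\}$ obtained by exchanging $i$ with $m+i$ for each $i$ in some subset of $\{1,\dots,m\}$. It acts on sequences of length $2m$ by permuting their entries. We write $\operatorname{avg}_\sigma$ for the average over $\sigma\in\Gamma$, and $\mathbf E'$ for the expectation over $z_{m+1},\dots,z_{2m}$ with $z_1,\dots,z_m$ fixed.

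## 2. UNIFORM BOUNDS FOR EMPIRICAL MEANS

**Theorem 1.** *Let $\mathbf F$ be a permissible class of functions from $Z$ into $[0,M]$. Let $\nu>0$, $0<\alpha<1$, $m\ge1$, and $\varepsilon\ge0$. If $\vec z$ consists of $2m$ independent draws from any distribution on $Z$, then*
$$p(\alpha,\nu,m)\le2\,\mathbf E\min\left(\mathcal N(\varepsilon,\mathbf F_{|\vec z})\exp\Big(-\frac{\alpha(\alpha\nu-4\varepsilon)\,m}{(1-\alpha^2)M}\Big),\ 1\right).$$

**Corollary 1.** *Under the same assumptions,*
$$p(\alpha,\nu,m)\le2\,\mathbf E\min\big(\mathcal N(\alpha\nu/8,\mathbf F_{|\vec z})\,e^{-\alpha^2\nu m/2M},\,1\big).$$
*If $\mathbf F_{|\vec z}$ is finite for all $\vec z\in Z^{2m}$, then also*
$$p(\alpha,\nu,m)\le2\,\mathbf E\min\big(|\mathbf F_{|\vec z}|\,e^{-\alpha^2\nu m/M},\,1\big).$$
*In particular, (1) and (2) hold.*

*Proof.* Take $\varepsilon=\alpha\nu/8$ and $\varepsilon=0$, respectively, and use $1-\alpha^2\le1$. ∎

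**Corollary 2.** *Under the same assumptions, but with $\vec z$ of length $m$,*
$$p(\alpha,\nu,m)\le2\,\mathbf E\big(\mathcal N(\alpha\nu/8,\mathbf F_{|\vec z})\big)\,e^{-\alpha^2\nu m/4M}.$$
*In particular, (3) holds.*

*Proof.* Let $N_1$ and $N_2$ be the covering numbers at radius $\alpha\nu/8$ on the two halves of a sample of length $2m$. Concatenating the elements of two minimal covers gives a cover on the whole sample, of the same radius and of size $N_1N_2$. With $\delta=e^{-\alpha^2\nu m/2M}$,
$$\min(N_1N_2\,\delta,1)\le\sqrt{N_1N_2\,\delta}\le\tfrac12(N_1+N_2)\sqrt\delta.$$
Take expectations and apply Corollary 1. ∎

## 3. PROOF OF THE MAIN THEOREM

Dividing the functions, $\nu$, and $\varepsilon$ by $M$, we may assume that $M=1$. Put
$$c=\frac{1+\alpha}{1-\alpha},\qquad\kappa=\frac{\alpha m}{1-\alpha^2}.$$

**Definition 1.** For $b>0$, $\vec x\in\mathbb R^{2m}$, and $\vec z\in Z^{2m}$, let
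$$w_b(\vec x)=\prod_{i=1}^m\frac{2}{1+b^{\,x_{m+i}-x_i}},\qquad W(\vec z)=\sup\big\{w_b(f_{|\vec z}):f\in\mathbf F,\ b\in\{c,1/c\}\big\}.$$

Thus $0<W\le2^m$. The first lemma shows that $W$ is small on average over swaps. The second shows that it is usually large when the first half of $\vec z$ is bad.

**Lemma 1.** *For every $\vec z\in Z^{2m}$, $\ \operatorname{avg}_\sigma W(\sigma\vec z)\le2\,\mathcal N(\varepsilon,\mathbf F_{|\vec z})\,e^{4\kappa\varepsilon}$.*

*Proof.* Swapping the $i$th pair changes only the $i$th factor of $w_b$, and it reverses the sign of the exponent there. Since $\frac1{1+b^t}+\frac1{1+b^{-t}}=1$, each factor averages to one. Hence
$$\operatorname{avg}_\sigma w_b(\sigma\vec y)=1\qquad\text{for all }\vec y\in\mathbb R^{2m}.\tag{4}$$

We may assume that $\mathbf F_{|\vec z}$ has an $\varepsilon$-cover. Let $C$ be a smallest one. For $b\in\{c,1/c\}$, changing one coordinate of $\vec x$ by $h$ multiplies $w_b(\vec x)$ by at most $c^{|h|}$. Each $f_{|\vec z}$ can be reached from a point of $C$ by changes of total size at most $2m\varepsilon$, and this remains true after both vectors are permuted by $\sigma$. So
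$$W(\sigma\vec z)\le c^{2m\varepsilon}\sum_{\vec y\in C}\big(w_c(\sigma\vec y)+w_{1/c}(\sigma\vec y)\big).$$
By (4), the right side averages to $2|C|\,c^{2m\varepsilon}$. Finally, $\ln c=\int_0^\alpha\frac{2\,dt}{1-t^2}\le\frac{2\alpha}{1-\alpha^2}$, so $c^{2m\varepsilon}\le e^{4\kappa\varepsilon}$. ∎

**Lemma 2.** *If $(z_1,\dots,z_m)$ is bad, then $\mathbf E'(1/W)\le e^{-\kappa\alpha\nu}$.*

*Proof.* Choose $f\in\mathbf F$ whose empirical mean $r$ on $(z_1,\dots,z_m)$ and true mean $\mu$ satisfy $d_\nu(r,\mu)>\alpha$, that is,
$$|r-\mu|-\alpha(r+\mu)>\alpha\nu.\tag{5}$$
Let $a=\pm\alpha$ have the sign of $r-\mu$, and let $b=\frac{1+a}{1-a}\in\{c,1/c\}$. For $s,t\in[0,1]$, convexity gives
$$b^t\le1+\frac{2at}{1-a},\qquad b^{-s}\le1-\frac{2as}{1+a}.$$
Multiplying these and dropping the cross term, which is nonpositive, we get
$$\frac{1+b^{t-s}}2\le1+\frac{at}{1-a}-\frac{as}{1+a}.$$
With $s=f(z_i)$ and $t=f(z_{m+i})$, the left side is the $i$th factor of $1/w_b(f_{|\vec z})$. These factors are positive and independent under $\mathbf E'$. Since $1/W\le 1/w_b(f_{|\vec z})$ and $1+u\le e^u$,
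$$\mathbf E'(1/W)\le\prod_{i=1}^m\Big(1+\frac{a\mu}{1-a}-\frac{af(z_i)}{1+a}\Big)\le\exp\Big(\frac{ma\mu}{1-a}-\frac{mar}{1+a}\Big).$$
The last exponent equals $-\kappa\big(|r-\mu|-\alpha(r+\mu)\big)$, which is less than $-\kappa\alpha\nu$ by (5). ∎

*Proof of Theorem 1.* Let $B$ be the event that $(z_1,\dots,z_m)$ is bad, let $p=\Pr(B)$, and let $U=\frac12e^{-\kappa\alpha\nu}\,W$. Since $u+\frac1{4u}\ge1$ for all $u>0$,
$$\mathbf 1_B\le\min(U,1)+\frac{\mathbf 1_B}{4U}.$$
By Lemma 2, the last term has expectation at most $p/2$. Therefore $p\le2\,\mathbf E\min(U,1)$. Each $\sigma\vec z$ has the same distribution as $\vec z$, so
$$p\le2\,\mathbf E\operatorname{avg}_\sigma\min\big(U(\sigma\vec z),1\big)\le2\,\mathbf E\min\big(\operatorname{avg}_\sigma U(\sigma\vec z),\,1\big).$$
By Lemma 1, $\operatorname{avg}_\sigma U(\sigma\vec z)\le\mathcal N(\varepsilon,\mathbf F_{|\vec z})\,e^{-\kappa(\alpha\nu-4\varepsilon)}$. This is the stated bound. ∎

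## 4. CONCLUSION

Apart from measurability, the proof uses two facts about the sample: its points are independent, and its distribution is unchanged by swaps. One argument handles both directions of deviation, all sample sizes, and both the covering and the counting forms of the theorem. It never uses the fact that $d_\nu$ is a metric.

We do not claim that the constants are optimal. Like Haussler's theorem, Theorem 1 concerns bounded nonnegative functions and covers at a single scale, so it does not give the further savings that chaining can provide.

## 5. APPENDIX: MEASURABILITY

Following Pollard (1984) and Haussler (1992), the class $\mathbf F$ is *permissible* if $\mathbf F=\{f(\cdot,t):t\in T\}$, where $T$ is a Borel subset of a compact metric space and $f$ is jointly measurable on $Z\times T$.

We use the measurable projection theorem (see Pollard, 1984, Appendix C). It states that, for such a $T$ and any complete probability space $\Omega$, the projection onto $\Omega$ of a product measurable subset of $\Omega\times T$ is measurable. The event $B$ and the sets $\{W>u\}$ are projections of this kind, and so are the sections of $\{W>u\}$ with $z_1,\dots,z_m$ fixed. Hence the expectations involving $B$, $W$, and $U$ in Section 3 are defined for the completed product measures, and Fubini's theorem applies. The function in Lemma 2 is chosen for one fixed sample, so no measurable selection is needed.

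Covering numbers enter only as pointwise upper bounds on measurable functions. If they are not themselves measurable, all our statements hold with outer expectations on the right side.

## REFERENCES

Bartlett, P., and Lugosi, G. (1999), An inequality for uniform deviations of sample averages from their means, *Statist. Probab. Lett.* **44**, 55–62.

Bradley, R. A., and Terry, M. E. (1952), Rank analysis of incomplete block designs: I. The method of paired comparisons, *Biometrika* **39**, 324–345.

Catoni, O. (2007), *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*, IMS Lecture Notes–Monograph Series 56.

Cortes, C., Greenberg, S., and Mohri, M. (2019), Relative deviation learning bounds and generalization with unbounded loss functions, *Ann. Math. Artif. Intell.* **85**; arXiv:1310.5796.

Csikós, M., and Mustafa, N. H. (2020), Optimal approximations made easy, arXiv:2008.08970.

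Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, Springer.

Haussler, D. (1992), Decision theoretic generalizations of the PAC model for neural net and other learning applications, *Inform. and Comput.* **100**, 78–150.

Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58**, 13–30.

Koning, N. W. (2023), Measuring evidence against exchangeability and group invariance with e-values, arXiv:2310.01153.

Liang, T., Rakhlin, A., and Sridharan, K. (2015), Learning with square loss: Localization through offset Rademacher complexity, arXiv:1502.06134.

Pollard, D. (1984), *Convergence of Stochastic Processes*, Springer.

Pollard, D. (1986), Rates of uniform almost-sure convergence for empirical processes indexed by unbounded classes of functions, manuscript, as cited in Haussler (1992).

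Portier, F. (2026), A uniform relative deviation inequality for VC-subgraph classes, arXiv:2607.11719.

Saha, A., and Ramdas, A. (2023), Testing exchangeability by pairwise betting, arXiv:2310.14293.

Vapnik, V. N., and Chervonenkis, A. Ya. (1971), On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* **16**, 264–280.

Zhivotovskiy, N., and Hanneke, S. (2016), Localization of VC classes: Beyond local Rademacher complexities, arXiv:1606.00922.
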